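# On the Length of Explicit Formulas for Chebyshev Approximation on Attainable Sets of Max-Separable Operators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how far the explicit solution of Tharwat and Zimmermann [14] can be shortened. For $m$ max-separable equations in $n$ unknowns, they express the Chebyshev distance from the right-hand side to the attainable set as a maximum of minima of maxima with about $m^2n$ terms. Formulas of the same shape are known for max-plus systems [5] and, by later work of Baaj, for max-min and max-product systems [1], [2]; see also [6]. We know of no earlier lower bound on their length. A formula cannot reuse an intermediate value, so the question differs from that of running time.

We prove, without any complexity hypothesis, that the order $m^2n$ is optimal in two classes of formulas. This holds even if the operator is fixed and only the occurrences of the right-hand side are counted.

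- Section 3 allows max, min, absolute values and arbitrary differentiable functions, in formulas that are exact on a small cube $[0,\delta]^m$. We determine the shortest length for every generic max-product operator within a factor 2. The worst case over these operators is $\Theta(m^2n)$ for the distance, $\Theta(m^3n)$ for a component of the greatest approximate solution, and $\Theta(m^3n^2)$ for a component of the greatest nearest attainable vector.
- Section 4 allows sums, products, max, min and case distinctions. Some max-min and max-plus operators then need length $\Omega(m^2n)$, even if an error $2^{-\log^2(mn)}$ is tolerated.

Section 5 shows a limit of these results. If absolute values and case distinctions are allowed together, the max-min and max-plus distances for data in $[0,1]$ can be written to that same accuracy with $O(mn\log^4(mn))$ symbols, each real constant counting as one symbol.

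Counting the occurrences of each variable separately is the method of Nechiporuk [9], extended to arithmetic and real formulas in [8], [15]. Linear independence over the rationals was used for circuit lower bounds by Shoup and Smolensky [10]. We apply it to slopes, after linearizing the formula at a point where all its pieces meet.

## 2 Notations and Formulation of the Problem

Let $S\equiv\{1,\dots,m\}$, $N\equiv\{1,\dots,n\}$, $m\ge2$, and $u\wedge v\equiv\min(u,v)$. Logarithms are to base 2, and all implied constants are absolute. We consider the operator

$$R_i(x)\equiv\max_{j\in N}\big(a_{ij}\wedge r_{ij}(x_j)\big),\quad i\in S,\qquad h\le x\le H,\tag{1}$$

with $r_{ij}(x_j)=c_{ij}x_j+d_{ij}$ and $c_{ij}>0$, as in the example of [14]. The distance from $b$ to the attainable set is

$$t(b)\equiv\min_{h\le x\le H}\ \max_{i\in S}|R_i(x)-b_i|.$$

Define

$$\eta_{ikj}\equiv\frac{c_{kj}(b_i-d_{ij})-c_{ij}(b_k-d_{kj})}{c_{ij}+c_{kj}},$$

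$$T_{ij}\equiv\max\Big\{0,\ b_i-\big(a_{ij}\wedge r_{ij}(H_j)\big),\ \max_{k\ne i}\big(\eta_{ikj}\wedge(a_{kj}-b_k)\big)\Big\}.$$

We first restate the solution of [14] in a form that needs no assumption on the $a_{ij}$.

**Theorem 2.1** *For every $b$,*

$$t(b)=\max\Big\{\max_{k\in S}\big(R_k(h)-b_k\big),\ \max_{i\in S}\min_{j\in N}T_{ij}\Big\}.\tag{2}$$

**Proof:** Let $\tau\ge0$. Then $t(b)\le\tau$ if and only if $R_k(h)\le b_k+\tau$ for all $k$, and for each $i$ there are $j$ and $y\in[h_j,H_j]$ with

$$a_{ij}\wedge r_{ij}(y)\ge b_i-\tau,\qquad a_{kj}\wedge r_{kj}(y)\le b_k+\tau\quad\forall k\in S.$$

For sufficiency, let $x_j$ be the largest $y$ chosen for $j$, or $h_j$ if there is none.

The first inequality has a solution exactly when $\tau\ge b_i-(a_{ij}\wedge r_{ij}(H_j))$. Its least solution is then $\max(h_j,r_{ij}^{-1}(b_i-\tau))$. Given the condition on $R(h)$, this value satisfies the $k$-th upper bound exactly when $\tau\ge a_{kj}-b_k$ or $\tau\ge\eta_{ikj}$. Finally, $\eta_{iij}=0$. □

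Three special operators will be used. Where the $a_{ij}$ are omitted, they are taken so large that they play no part.

The *max-product operator* is $R_i(x)=\max_jc_{ij}x_j$ with $0\le x_j\le1$. Let $D\equiv[0,\delta]^m$, where $0<2\delta\le\min c_{ij}$. On $D$ we have $t\le\delta$. The distance, the greatest optimal solution $\bar x$ and the greatest nearest attainable vector $\bar b$ are given there by

$$t=\max_i\min_j\max_k\frac{c_{kj}b_i-c_{ij}b_k}{c_{ij}+c_{kj}},\tag{3}$$

$$\bar x_l=\min_{g\in S}\frac{b_g+t}{c_{gl}},\qquad \bar b_f=\max_{l\in N}c_{fl}\bar x_l.\tag{4}$$

The *max-min operator* is $R_i(x)=\max_j(a_{ij}\wedge x_j)$ with $0\le x_j\le1$. The *max-plus operator* is $R_i(x)=\max_j(d_{ij}+x_j)$ with $-1\le x_j\le1$. Their *data*, that is, the matrix entries and the $b_i$, lie in $[0,1]$. For them (2) becomes, respectively,

$$t=\max_i\min_j\max\Big\{0,\ b_i-a_{ij},\ \max_k\Big(\frac{b_i-b_k}{2}\wedge(a_{kj}-b_k)\Big)\Big\},\tag{5}$$

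$$2t=\max_i\min_j\Big(b_i-d_{ij}+\max_k(d_{kj}-b_k)\Big).\tag{6}$$

A *formula* is a finite rooted tree with variables or real constants at the leaves and operations at the inner nodes. Its *length* is the number of variable leaves, and its *size* is the number of all nodes. We distinguish two classes.

- A *smooth formula* uses max, min, $|\cdot|$ and arbitrary functions of any number of arguments that are differentiable on an open domain. Every node must be defined at every point where the formula is claimed to hold.
- A *case formula* uses the binary operations $+$, $\times$, max, min and the operation $\operatorname{case}(u,v,w)$, which equals $v$ if $u\ge0$ and $w$ otherwise. Here $|u|$ is not a single operation; writing it as $\max(u,-u)$ repeats $u$.

Formula (2) belongs to both classes and has length at most $3m^2n$. Our problem is to find the least possible length.

Unless stated otherwise, the operator is fixed and the variables are $b_1,\dots,b_m$. By substitution, the lower bounds also apply to formulas that have the matrix entries as further variables.

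## 3 Properties of Smooth Formulas

In this section $R$ is the max-product operator with matrix $C=(c_{ij})$. We extend $t$, $\bar x$ and $\bar b$ by (3) and (4) to positively homogeneous functions on the nonnegative orthant.

**Lemma 3.1** *Let a smooth formula $F$ be defined at $z$. There is a formula $F'$, with operations max, min, $|\cdot|$ and linear forms and with all constant leaves zero, such that for every $v$*

$$F(z+\varepsilon v)=F(z)+\varepsilon F'(v)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*No variable occurs more often in $F'$ than in $F$, and $F'$ uses $|\cdot|$ only if $F$ does.*

**Proof:** Use induction on the tree. Keep the variables and replace the constants by zero. Replace a differentiable operation by its differential at the values that its arguments take at $z$. At a max or min, keep only the arguments that attain it at $z$. Keep an absolute value if its argument vanishes at $z$, and otherwise replace it by multiplication by the sign of that argument. □

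A *$b_i$-slope* of a function is the coefficient of $b_i$ in a linear form that agrees with the function on a nonempty open set.

**Lemma 3.2** *Let $\varphi$ be positively homogeneous on the nonnegative orthant and be given on $D$ by a smooth formula with $L$ occurrences of $b_i$. Then any $s>L$ of its $b_i$-slopes satisfy a nontrivial linear relation with integer coefficients of absolute value at most $s!$.*

**Proof:** Apply Lemma 3.1 at $z=0$. By homogeneity, $F'=\varphi$ on the orthant. For the $\nu$-th occurrence of $b_i$ in $F'$, let $\gamma_\nu$ be the product of the coefficients of the linear forms along its path to the root.

Choosing one argument at each max and min, and one sign at each absolute value, turns $F'$ into a linear form. Its coefficient of $b_i$ is

$$\sum_\nu\sigma_\nu\gamma_\nu,\qquad\sigma_\nu\in\{-1,0,1\}.\tag{7}$$

At each point $F'$ equals one of these finitely many forms. An open set is not covered by finitely many hyperplanes, so every slope has the form (7). By Cramer's rule, $s>L$ vectors in $\{-1,0,1\}^L$ have a nontrivial integer dependence with coefficients bounded by $s!$. □

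We say that a statement holds for *generic* $C$ if it holds outside the zero set of a nonzero polynomial depending only on $m$ and $n$. In particular, generic rational matrices are dense.

If some rational functions of $C$ are linearly independent over $\mathbb Q$, then each of the finitely many relations allowed by Lemma 3.2 fails for generic $C$. It is therefore enough to exhibit many slopes that are independent as rational functions.

Let $y_i=\max_jc_{ij}x_j$ for some nonzero $x\ge0$. Let $S_j$ be the set of rows $k$ that minimize $y_k/c_{kj}$. These sets cover $S$, since $y_i=c_{ij}x_j$ implies $i\in S_j$. Call row $i$ *private to* $j$ if it lies in $S_j$ and in no other $S_l$.

**Lemma 3.3** *Let $i$ be private to $j$, let $k\in S_j\setminus\{i\}$, and put $\alpha_{kj}\equiv c_{kj}/(c_{ij}+c_{kj})$.*

1. *$\alpha_{kj}$ is a $b_i$-slope of $t$.*
2. *If $g\in S_l$ and $i,k\notin S_l$, then $\alpha_{kj}/c_{gl}$ is a $b_i$-slope of $\bar x_l$.*
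3. *If, in addition, $f$ is private to $l$, then $\alpha_{kj}c_{fl}/c_{gl}$ is a $b_i$-slope of $\bar b_f$.*

**Proof:** The sign of $\eta_{i'k'j'}(y)$ is that of $y_{i'}/c_{i'j'}-y_{k'}/c_{k'j'}$. Hence its maximum over $k'$ is positive if $i'\notin S_{j'}$. Otherwise the maximum is zero and is attained exactly on $S_{j'}$. For small $v$ it follows that

$$t(y+v)=\max_{i'}\ \min_{j':\,i'\in S_{j'}}\ \max_{k'\in S_{j'}}\eta_{i'k'j'}(v).$$

Take $v=\varepsilon(e_i-e_k-\theta e_g)$, where the $e$'s are unit vectors, $0\le\theta<1$, and $\varepsilon>0$ is small. For part 1 omit the last term.

We have $\eta_{ikj}(v)=\varepsilon$. For $i'\ne k'$, the number $\eta_{i'k'j'}(v)$ is a mean of $v_{i'}$ and $-v_{k'}$ with positive weights, so it is less than $\varepsilon$ unless $(i',k')=(i,k)$. For $i'=k'$ it is zero. Since $i$ is private to $j$, we obtain $t=\eta_{ikj}$ near $y+v$. This proves part 1.

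For small $\varepsilon$ the minimum defining $\bar x_l$ is attained in $S_l$. At $y+v$, its term for $g$ exceeds $\bar x_l(y)$ by $\varepsilon(1-\theta)/c_{gl}$. Its term for another $g'\in S_l$ exceeds $\bar x_l(y)$ by $\varepsilon/c_{g'l}$. If $\theta$ is close to 1, then $\bar x_l=(b_g+\eta_{ikj})/c_{gl}$ near $y+v$. This proves part 2.

Finally, $c_{fj'}\bar x_{j'}(y)\le y_f$, with equality exactly when $f\in S_{j'}$. Thus $\bar b_f=c_{fl}\bar x_l$ near $y$, which proves part 3. □

Let $E$ be the set of pairs $(i,j)$ for which no column $l\ne j$ satisfies

$$c_{kl}/c_{il}\le c_{kj}/c_{ij}\qquad\forall k\in S.\tag{8}$$

This minimality condition is the known criterion for extremal generators of a max cone [4].

**Theorem 3.1** *For generic positive $C$, the least length $\ell$ of a smooth formula equal to $t$ on $D$ satisfies*

$$(m-1)|E|\le\ell\le2(m-1)|E|.$$

**Proof:** For $b\ge0$, the term

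$$\eta_{ikj}=b_i-\frac{b_i+b_k}{1+c_{kj}/c_{ij}}$$

is nondecreasing in $c_{kj}/c_{ij}$. A generic matrix has no proportional columns, so the minimum in (3) may be restricted to the $j$ with $(i,j)\in E$. The terms with $k=i$ are zero. This gives the upper bound.

For $(i,j)\in E$, let $y$ be column $j$ of $C$. Then $S_j=S$, and $i\in S_l$ is equivalent to (8). So $i$ is private to $j$, and every $\alpha_{kj}$ with $k\ne i$ is a $b_i$-slope.

For fixed $i$, the functions $\alpha_{kj}$ are linearly independent, because each is the only one that depends on $c_{kj}$. Hence $b_i$ occurs at least $(m-1)|\{j:(i,j)\in E\}|$ times. Sum over $i$. □

The formulas (4) repeat the whole expression for $t$ in $m$ and $mn$ places. Up to a constant factor, this cannot be avoided either. Consider the condition

$$c_{il}/c_{ij}\ \text{ is strictly increasing in } i\ \text{ whenever } j<l.\tag{9}$$

It defines an open set of matrices, which contains $c_{ij}=2^{ij-mn-1}$.

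**Theorem 3.2** *Let $m\ge6$ and $n\ge2$, and let $C$ be a generic positive matrix satisfying (9). The shortest smooth formulas equal on $D$ to $t$, $\bar x_n$ and $\bar b_{m-1}$ have lengths*

$$\Theta(m^2n),\qquad\Theta(m^3n),\qquad\Theta(m^3n^2),$$

*respectively. The first is at least $(m-1)(m-2)n$.*

**Proof:** The upper bounds follow from (3) and (4). By (9), the ratio of two columns attains its minimum only in row 1 or row $m$. So $(i,j)\in E$ whenever $1<i<m$, and Theorem 3.1 gives the bound for $t$.

Put $q=\lfloor m/2\rfloor$ and $f=m-1$. For $j<l$, condition (9) allows us to choose $\lambda>0$ with $\lambda c_{il}<c_{ij}$ for $i\le q$ and $\lambda c_{il}>c_{ij}$ for $i>q$. Let $y_i=\max(c_{ij},\lambda c_{il})$. Then

$$S_j=\{1,\dots,q\},\qquad S_l=\{q+1,\dots,m\}.$$

For any other column $j'$, the ratio $y_k/c_{kj'}$ is strictly monotone on each of these blocks, so $S_{j'}\subseteq\{1,q,q+1,m\}$. Hence every $i$ with $1<i<q$ is private to $j$, and $f$ is private to $l$.

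Fix such an $i$. Let $k\le q$ with $k\ne i$, and let $g>q$ with $g\ne f$. By Lemma 3.3, the numbers $\alpha_{kj}/c_{gn}$ with $j<n$ are $b_i$-slopes of $\bar x_n$. The numbers $\alpha_{kj}c_{fl}/c_{gl}$ with $j<l$ are $b_i$-slopes of $\bar b_f$.

With rows $i$ and $f$ fixed, the factors $\alpha_{kj}$ and $1/c_{gl}$ can all be varied independently. Their distinct products are therefore linearly independent. Summing over $i$ gives the lower bounds $Q(n-1)$ and $Q\binom n2$, where $Q=(q-2)(q-1)(m-q-1)$. □

**Remark 1:** Exactness is essential in this section, since a single polynomial node approximates $t$ on $D$ to any accuracy.

## 4 Properties of Case Formulas

The functions (5) and (6) have only a few slopes, so another argument is needed. We shall show that they contain staircases with $\Omega(mn)$ steps whose heights can be chosen independently.

**Lemma 4.1** *A case formula of length $L\ge1$ is equivalent to a case formula of size $O(L)$.*

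**Proof:** Replace every subtree without variables by a constant. At most $L-1$ nodes now have two or more arguments that contain variables. The other inner nodes form at most $2L-1$ chains, each of which applies a function of one argument $u$.

Such a function is of one of two kinds. It is either $\gamma\min(\beta,\max(\alpha,u))+\gamma'$, where either truncation may be absent, or it takes one value on a half-line and one on the complement. Indeed, this class contains the identity and the constants. It is preserved by $+$, $\times$, max and min with a constant. It is also preserved by a case node with two constant arguments, since its members are monotone.

Each member is a case formula of bounded size in which $u$ occurs once. □

We shall use Warren's theorem [16] in the following form [7]: if $Q\ge W$, then $Q$ real polynomials of degree at most $k$ in $W$ variables take at most $(22kQ/W)^W$ sign vectors in $\{-,0,+\}^Q$. The next proof combines the successive partitions of [3] with the heavy paths of [12].

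**Lemma 4.2** *Let $1\le L\le P$ and $P,K\ge2$. Fix $P$ points in a space of at most $P$ variables, and at most $K$ real thresholds for each point. The pattern of a formula is the list of signs of the differences between its values at these points and their thresholds. The case formulas of length at most $L$ have at most*

$$2^{O(L(\log^2P+\log K))}$$

*patterns.*

**Proof:** By Lemma 4.1 we may assume that the size is at most $W=O(L)$. Apart from the values of the constants, there are $2^{O(L\log P)}$ such formulas. Fix one and regard its constants as a point of $\mathbb R^W$.

Join each inner node to a child with the largest subtree. This divides the tree into paths, each starting at a leaf. Call the other children *side children*. The *rank* of a path is $\lfloor\log s\rfloor$, where $s$ is the size of the subtree at its top. Each side child of a path is the top of a path of smaller rank.

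We treat the ranks in increasing order and refine a partition of $\mathbb R^W$. The invariant is that on each part, and for each fixed point, every treated node equals one polynomial in the constants, of degree at most its number of leaves.

Consider one part, one point and a path of the current rank. Its side values are known polynomials. A max, min or case node either passes on the value coming along the path or replaces it by a side value. Hence each node has at most $W$ candidate polynomials: start from the leaf or from a side value, and apply the additions and multiplications that follow on the path.

All decisions on the path are determined by the signs of the candidates, of the side values, and of the differences between a candidate and the side value with which it is compared. Over all points and all paths of this rank, these are $O(PW^2)$ polynomials of degree at most $W$. Splitting by their signs restores the invariant and divides each part into $2^{O(L\log P)}$ parts.

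There are at most $1+\log W$ ranks, so we end with $2^{O(L\log^2P)}$ parts. On each of them the pattern is the sign vector of at most $PK$ polynomials. It therefore takes $2^{O(L\log(PK))}$ values. □

**Theorem 4.1** *Let $m\ge3$ and $n\ge2$, let $mn$ be sufficiently large, and let $0<\varepsilon\le(mn)^{-2}$. There are a max-min operator and a max-plus operator, with rational matrices, for which every case formula within $\varepsilon$ of $t$ on $[0,1]^m$ has length*

$$\Omega\Big(m^2n\cdot\min\Big\{1,\frac{\log(1/\varepsilon)}{\log^2(mn)}\Big\}\Big).$$

*In particular, for both kinds of operator the worst-case length of an exact case formula is $\Theta(m^2n)$.*

**Proof:** Put

$$q=\lfloor(m-1)/2\rfloor,\qquad M=2q+2,\qquad Z=4Mn,\qquad K=\lfloor\varepsilon^{-1/3}\rfloor.$$

For $i\le q$ and $j\in N$ choose $\pi_{ij}\in\{0,\frac1{4K},\dots,\frac{K-1}{4K}\}$. We first evaluate (5) and (6) on data in $[-2Z,2Z]$, and rescale afterwards. For one row $k$ with $q<k<m$, set $b_k=-s$, where $0\le s\le Z$. Set $b_{k'}=0$ for all other $k'>q$.

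*The max-min operator.* For $i\le q$ let

$$p_{ij}=Mj+i+\pi_{ij},\qquad b_i=2Z-i+\tfrac12,\qquad a_{ij}=b_i-Z-p_{ij}.$$

For $i>q$ let $a_{ij}=Z-M(j+1)$. In the outer maximum of (5), the rows $i>q$ contribute at most $s/2$. In the innermost maximum, the first $q$ rows give negative terms, and row $k$ dominates the rest. Therefore

$$t=Z+\max_{i'\le q}\min_{l\in N}\max\{p_{i'l},\,A_{i'}\wedge B_l\},$$

where $A_{i'}=(s-i'+\frac12)/2$ and $B_l=s-M(l+1)$.

For $i\le q$ and $j\ge2$ take $s=s_{ij}\equiv2Mj+3i$, and write $z=Mj+i$. Then $z\le p_{ij}<z+\frac14$, and

$$A_{i'}=z+\tfrac12(i-i')+\tfrac14,\qquad B_l=z+M(j-l-1)+2i.$$

In particular, $B_l\ge z+2$ for $l<j$, and $B_l\le z-2$ for $l\ge j$. There are three cases:

- If $i'>i$, column 1 gives a value less than $z$.
- If $i'<i$, column $j$ gives a value less than $z$.
- If $i'=i$, column $j$ gives $p_{ij}$ and every other column gives at least $z+\frac14$.

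Thus $t=Z+p_{ij}$ at $s_{ij}$.

*The max-plus operator.* For $i\le q$ let

$$p_{ij}=Mj+(-1)^ji+\pi_{ij},\qquad b_i=0,\qquad d_{ij}=-Z-p_{ij}.$$

Let $d_{ij}=-2Mj$ for $q<i<m$, and let $d_{mj}=0$. The inner maximum in (6) is $\max(0,s-2Mj)$. Using column 1, the rows $i>q$ contribute at most $\max(2M,s)\le Z$. Therefore

$$2t=Z+\max_{i'\le q}\min_{l\in N}\big(p_{i'l}+\max(0,s-2Ml)\big).$$

For $i\le q$ and $j\ge2$ write $\sigma=(-1)^j$ and $z=Mj+\sigma i$. Take $s=s_{ij}\equiv2Mj-M+2\sigma i+\frac12$, which lies between $2M(j-1)$ and $2Mj$. Up to an added term in $[0,\frac14)$, columns $j$ and $j-1$ give, respectively,

$$z+\sigma(i'-i)\qquad\text{and}\qquad z-\sigma(i'-i)+\tfrac12.$$

For $i'\ne i$, one of these columns gives less than $z$. For $i'=i$, column $j$ gives $p_{ij}$, column $j-1$ gives at least $z+\frac12$, and every other column gives at least $z+M-2q=z+2$. Thus $2t=Z+p_{ij}$ at $s_{ij}$.

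*Counting.* Apply $u\mapsto\frac12+u/(4Z)$ to all data. This places them in $[0,1]$ and divides $t$ by $4Z$.

In each construction we have $P=q(n-1)$ values of $b_k$ that do not depend on $\pi$. At the value indexed by $(i,j)$, the distance is one of $K$ numbers, selected by $\pi_{ij}$ alone. These numbers are at least $1/(32KZ)$ apart. For large $mn$ this exceeds $2\varepsilon$, because $Z\le8mn$ and $K\varepsilon\le(mn)^{-4/3}$.

Place thresholds midway between consecutive numbers. Then $\varepsilon$-approximations for different $\pi$ have different patterns. There are $K^P$ choices of $\pi$. By Lemma 4.2, for one of them every approximating case formula in the single variable $b_k$ has length

$$\Omega\big(P\min\{1,\log K/\log^2P\}\big).\tag{10}$$

Fix this $\pi$. The matrix and the resulting function of one variable are the same for every $k$ with $q<k<m$. Hence, in a formula for $t$, each of these variables occurs at least as often as (10) states. There are at least $q$ of them, and $qP=\Omega(m^2n)$. □

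**Corollary 4.1** *Let $m,n$ be as in Theorem 4.1. Let a smooth formula without $|\cdot|$, in the matrix entries and $b$, equal the max-min or the max-plus distance for all data in $[0,1]$. Then its length is $\Omega(m^2n)$.*

**Proof:** Apply Lemma 3.1 at the point where all data equal $\frac12$. The expressions (5) and (6) are positively homogeneous and do not change when one constant is added to all data. Hence $F'$ equals the distance. It can be written as a case formula of the same length, so Theorem 4.1 applies. □

If the matrix entries are variables, then even deciding solubility needs almost the same length.

**Theorem 4.2** *Let $m\ge4$ and $n\ge4\lceil\log m\rceil$. Let a case formula $F$ in the $a_{ij}$ and $b_i$ satisfy, on all data from $\{0,1\}$, that $F\le0$ if and only if the max-min system $R(x)=b$ is soluble. Then $F$ has length $\Omega(m^2n/\log^2(mn))$.*

**Proof:** Put $q=\lfloor m/2\rfloor$ and $w=\lceil\log m\rceil$. The *code* of $i$ consists of its $w$ binary digits followed by their complements.

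For $i\le q$ set $b_i=1$, begin row $i$ with the code of $i$, and fill the rest of the row with arbitrary bits. For $i>q$ set $b_i=0$ and make the row zero, except for one row $k$ whose entries remain variables. The system is soluble exactly when each row $i\le q$ has a 1 in some column where row $k$ has a 0.

For $i\le q$ and $j>2w$, let row $k$ begin with the code of $i$ and continue with ones, except for a zero in column $j$. Every other row $i'\le q$ then has a suitable column within the code. So the system is soluble exactly when $a_{ij}=1$.

We obtain $2^P$ patterns on $P=q(n-2w)\ge qn/2\ge n$ points. By Lemma 4.2, the entries of row $k$ occur $\Omega(P/\log^2P)$ times. Sum over $k>q$. □

**Remark 2:** On data from $\{0,1\}$, the value of (5) is $0$, $\frac12$ or $1$. Thus Theorem 4.2 also covers case formulas in all the data that approximate $t$ within any finite factor, or with an error below $\frac14$.

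## 5 Algorithm for Constructing a Short Formula

We now allow $|\cdot|$ in case formulas. The construction stores many bits in one real number, an idea familiar from neural networks [11]. It reads the data with the iterated tent map, also used in [13].

For $0\le\Delta\le\frac12$ define

$$\psi_\Delta(u)\equiv\Big|\,\big|u-\tfrac14\big|-\tfrac{1+\Delta}2\Big|-\tfrac14+\tfrac\Delta2.$$

The argument $u$ occurs only once, and direct evaluation gives

$$\psi_\Delta(u)=u+\Delta\ \ \text{ for }0\le u\le\tfrac14,\qquad\psi_\Delta(u)=u-1\ \ \text{ for }u\ge1.\tag{11}$$

Let an integer $w\ge1$ be given, and consider the max-min or the max-plus distance.

**Step 1:** For each of the $mn+m$ data $u$, put $u_0=u$ and $u_{\nu+1}=1-|2u_\nu-1|$. Write a separate formula for each bit $y_\nu=\operatorname{case}(u_\nu-\frac12,1,0)$, $0\le\nu\le w$.

**Step 2:** Construct a circuit of two-input NOR gates that receives these bits, rounds all data to nearest multiples of $2^{-w}$, and computes the binary digits of $t$ for the rounded data. Number its gates $1,\dots,G$ in an order of evaluation.

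**Step 3:** For an input bit or a gate $e$, let $\mu(e,g)$ be the number of wires from $e$ to gate $g$. Let $\mu(e,G+1)$ be the place value of $e$ if it is an output digit, and zero otherwise. Put

$$\Delta_g=\sum_{g'=g+1}^{G+1}\mu(g,g')16^{g-g'}.$$

**Step 4:** Writing $y_e$ for the formula of the input bit $e$, put

$$\rho_0=\sum_e y_e\sum_{g'=1}^{G+1}\mu(e,g')16^{-g'},\qquad\rho_g=\psi_0\big(\psi_{\Delta_g}(16\rho_{g-1})\big).$$

The resulting formula is $16\rho_G$.

**Theorem 5.1** *For the max-min and the max-plus distance, Steps 1–4 give a formula in all the data, with operations $+$, $\times$, $|\cdot|$ and case, of size $O(mnw^2)$. Its error is at most $2^{-w}$ for all data in $[0,1]$. It is exact when the data are multiples of $2^{-w}$.*

**Proof:** We have $u_\nu=u_{\nu+1}/2$ if $y_\nu=0$, and $u_\nu=1-u_{\nu+1}/2$ otherwise. So the bits place $u$ in a closed dyadic interval of length $2^{-w-1}$. The binary digits of its left end are the partial sums of the $y_\nu$ modulo 2. This interval contains exactly one multiple of $2^{-w}$, which is the rounded value.

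For the rounded data, $t$ is a multiple of $2^{-w-1}$ in $[0,1]$. In the max-plus case, (6) is evaluated with $O(mn)$ additions and comparisons. In the max-min case we use $O(w)$ steps of bisection. Here $t\le\tau$ holds exactly when the vector

$$x_j=\min\big(\{1\}\cup\{b_k+\tau:\ a_{kj}>b_k+\tau\}\big)$$

satisfies $R_i(x)\ge b_i-\tau$ for all $i$, because it is the greatest vector that satisfies the upper bounds. Each test takes $O(mn)$ operations on numbers of $O(w)$ digits. Thus Step 2 is possible with $G=O(mnw^2)$.

Let $\sigma_g(g')$ be the sum of $\mu(e,g')$ over those input bits and those gates $e\le g$ whose value is 1. Since $\sum_e\mu(e,g')\le2$, it lies in $[0,2]$. We claim that

$$\rho_g=\sum_{g'=g+1}^{G+1}\sigma_g(g')16^{g-g'}.$$

This holds for $g=0$. If it holds for $g-1$, then $16\rho_{g-1}=\sigma+\rho$, where $\sigma=\sigma_{g-1}(g)\in\{0,1,2\}$ and

$$0\le\rho\le\rho+\Delta_g\le\tfrac2{15}<\tfrac14.$$

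By (11), $\rho_g=\rho+\Delta_g$ if $\sigma=0$, and $\rho_g=\rho$ otherwise. The NOR gate $g$ has value 1 exactly when $\sigma=0$, so the claim follows.

Hence $16\rho_G=\sigma_G(G+1)$ is the distance for the rounded data. Rounding changes each datum by at most $2^{-w-1}$. By (5) and (6), it changes $t$ by at most $2^{-w}$.

Each of the $O(mnw)$ bits has size $O(w)$ and is used once. Each gate adds a bounded number of nodes. The total size is therefore $O(mnw^2)$. □

**Remark 3:** With $w=\lceil\log^2(mn)\rceil$ the size is $O(mn\log^4(mn))$, whereas Theorem 4.1 requires length $\Omega(m^2n)$ at the same accuracy. So that theorem fails if $|\cdot|$ is admitted as a single operation. The short formula contains constants with very many digits and is not intended for numerical work. We have not determined whether absolute values can shorten (5) or (6) when exactness is required for all real data.

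### Example

Take the max-product operator with $n=1$ and $C=(1,2,3)^T$. Formula (3), without its zero terms, has length 12. Absolute values reduce it to

$$t=\max\Big\{\frac{|2b_1-b_2|}3,\ \frac{|3b_1-b_3|}4,\ \frac{|3b_2-2b_3|}5\Big\},$$

which has length 6. Lemma 3.3 gives the slopes

$$b_1:\ \tfrac23,\ \tfrac34;\qquad b_2:\ \tfrac13,\ \tfrac35;\qquad b_3:\ \tfrac14,\ \tfrac25.$$

By (7), a variable that occurs once has only the slopes $0$ and $\pm\gamma$. So every variable occurs at least twice, and no smooth formula is shorter.

For $n=1$ and any $m$, the same device gives length $m(m-1)=(m-1)|E|$. The lower bound of Theorem 3.1 is therefore attained.
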